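\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\e}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Coloring Proof for Multiple-Source Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoffman, Mohri and Zhang showed that one distribution-weighted combination of source predictors is accurate on all mixtures of the source domains. We give a short, elementary proof of their theorem that treats the regression and probability models together. Each weight vector is colored by a source on which its predictor is accurate, and a parity count (Sperner's lemma, which we prove) finds a place where all the colors meet. The proof needs neither Brouwer's theorem nor the loss-equalization lemma of earlier work. We also show that the theorem implies the existence of equilibria in symmetric two-player games, which suggests that the parity count cannot be replaced by convex optimization.
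\end{abstract}

\section{Introduction}

A learner is often given several predictors, each trained on its own population, and must serve a new population that blends the old ones in unknown proportions. Examples include acoustic models built for different groups of speakers and rating predictors built for different products. The \emph{multiple-source adaptation (MSA) problem} asks for a single combination of the predictors that works for every blend.

\citet{MMR08} proved that a distribution-weighted combination achieves this when labels are deterministic, and later used the R\'enyi divergence to handle targets that are not mixtures \citep{MMR09}. \citet{HMZ17,HMZ18} extended the guarantee to random labels and to sources with different conditional distributions, and \citet{CMSZ21} built a discriminative method on that result. More recently, \citet{CMZ26} used Kakutani's theorem to obtain robust gates for generative models. \citet{ZMF26} gave convex programs for a broader family of combinations, with an additional term in the risk bound.

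The proofs of the distribution-weighted guarantee that we know of all take the same route. They define a perturbed multiplicative map of the simplex and apply Brouwer's theorem to it. The fixed-point equation shows that no source has a loss much above the weighted average, and that average is then bounded.

We prove the main theorem of \citet[Theorem~1]{HMZ18} directly from the bound on the average. That bound says that every weight vector is good for \emph{some} source in its support. This is exactly the hypothesis of Sperner's lemma, whose conclusion gives a weight vector that is good for \emph{all} sources.

The ingredients are not new. The bound on the average is due to \citet{MMR08}, the use of H\"older's inequality to \citet[Lemma~1]{MMR09}, and the pairing of source marginals with the target conditional to \citet{HMZ17,HMZ18}. Coloring arguments of this kind go back to \citet{Sperner28} and \citet{KKM29}, and are standard for market equilibria \citep{Scarf67,LLPS22}. \citet{HMZ17} mention Scarf's method as a way of computing their fixed point. Our contribution is to color by the losses themselves, so that no fixed-point problem has to be set up, and to reduce the two models to one calculation.

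\section{Problem setup}

We use the setting of \citet{HMZ18}. The input space $\cX$ and the output space $\cY$ are discrete. For each $k \in [p]$, we have a distribution $\sD_k$ over $\cX \times \cY$, with marginal $\sD_k^1$ over $\cX$, and a predictor $h_k$. There are two models.
\begin{itemize}
\item In the \emph{regression model} (R), predictors are maps $h \colon \cX \to \Rset$ and the loss at $(x,y)$ is $L(h,x,y) = L(h(x),y)$.
\item In the \emph{probability model} (P), predictors are maps $h \colon \cX \times \cY \to [0,1]$ and the loss is $L(h,x,y) = L(h(x,y))$.
\end{itemize}
The loss is non-negative, and is convex and continuous in the prediction. Write $\cL(\sD,h) = \E_{(x,y) \sim \sD}[L(h,x,y)]$. We assume that, for some $\e, M > 0$ and all $k, x, y$,
\[
\cL(\sD_k,h_k) \le \e, \qquad L(h_k,x,y) \le M .
\]

Let $\Delta$ be the probability simplex in $\Rset^p$. Let $\sU^1$ and $\sU$ be the uniform distributions over $\cX$ and $\cX \times \cY$; any distributions with full support would do. For $z \in \Delta$ and $\eta > 0$, the distribution-weighted combination is
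\begin{align*}
h_z^\eta(x) &= \sum_{k=1}^p \frac{z_k \sD_k^1(x) + \frac{\eta}{p} \sU^1(x)}{\sum_{j} z_j \sD_j^1(x) + \eta\, \sU^1(x)}\, h_k(x), && \text{(R)}\\
h_z^\eta(x,y) &= \sum_{k=1}^p \frac{z_k \sD_k(x,y) + \frac{\eta}{p} \sU(x,y)}{\sum_{j} z_j \sD_j(x,y) + \eta\, \sU(x,y)}\, h_k(x,y). && \text{(P)}
\end{align*}
By convexity, its loss is also at most $M$. The denominators are positive, so for any distribution $\sD$ the function $z \mapsto \cL(\sD,h_z^\eta)$ is continuous (by dominated convergence if the sum is infinite). It is therefore uniformly continuous on $\Delta$.

For $\alpha > 1$, the exponentiated R\'enyi divergence $\sfd_\alpha$ is defined by
\[
\sfd_\alpha(\sD \parallel \sD')^{\alpha-1} = \sum_{\omega \colon \sD(\omega) > 0} \frac{\sD(\omega)^\alpha}{\sD'(\omega)^{\alpha-1}} \in [1,+\infty].
\]

\section{Theoretical analysis}

We first state the theorem, then prove it, and then compare the proof with the original one.

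\subsection{Stochastic scenario}

In model (P), a \emph{mixture target} is a distribution $\sD_T = \sum_k \lambda_k \sD_k$ with $\lambda \in \Delta$. In model (R), fix an arbitrary target conditional $\sQ(y|x)$. A mixture target is then a distribution $\sD_T(x,y) = \sum_k \lambda_k \sD_k^1(x)\, \sQ(y|x)$ with $\lambda \in \Delta$, and we set
\[
\e_T = \max_{k \in [p]} \Big[ \E_{x \sim \sD_k^1} \sfd_\alpha\big(\sQ(\cdot|x) \parallel \sD_k(\cdot|x)\big)^{\alpha-1} \Big]^{\frac1\alpha} \e^{\frac{\alpha-1}{\alpha}} M^{\frac1\alpha}.
\]
In neither model are the source conditionals assumed to agree.

\begin{theorem}[\citealp{HMZ18}]
\label{th:main}
Let $\delta > 0$ and $\eta = \frac{\delta}{2M}$. Some $z \in \Delta$ satisfies, simultaneously for all mixture targets $\sD_T$ and all $\alpha > 1$,
\begin{align*}
\cL(\sD_T,h_z^\eta) &\le \e_T + \delta, && \text{\rm (R)}\\
\cL(\sD_T,h_z^\eta) &\le \e + \delta. && \text{\rm (P)}
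\end{align*}
\end{theorem}

The vector $z$ depends on neither $\lambda$ nor $\alpha$. In model (R) it depends on $\sQ$, as it does in the original proof. Appendix~\ref{app:lower} shows that this dependence cannot be removed.

If the sources share a conditional, we can take it as $\sQ$. Then $\e_T \to \e$ as $\alpha \to \infty$, which gives the following.

\begin{corollary}
\label{cor:same}
If the sources share their conditional distribution, then in both models, for every $\delta > 0$, some $h_z^\eta$ has loss at most $\e + \delta$ on every mixture of the sources.
\end{corollary}

\subsection{Proof of the theorem}

We use the grid form of Sperner's lemma. Its proof is a parity count, given in full in Appendix~\ref{app:sperner}. For an integer $N \ge 1$, let $\Delta_N = \{z \in \Delta \colon Nz \in \mathbb{Z}^p\}$.

\begin{lemma}[Sperner]
\label{lemma:sperner}
Give each $z \in \Delta_N$ a color $k \in [p]$ such that $z_k > 0$. Then there are points $z^1,\dots,z^p \in \Delta_N$, colored $1,\dots,p$ respectively, any two of which differ by at most $1/N$ in each coordinate.
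\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In model (P), let $\sP_k = \sD_k$ and $\sV = \sU$. In model (R), let $\sP_k(x,y) = \sD_k^1(x) \sQ(y|x)$ and $\sV(x,y) = \sU^1(x) \sQ(y|x)$. In both cases, the mixture targets are the mixtures of the $\sP_k$. Put
\[
F_k(z) = \cL(\sP_k,h_z^\eta), \qquad \e_* = \max_{k} \cL(\sP_k,h_k).
\]

\emph{Averaging.} At each $(x,y)$, the weights of the $h_k$ in $h_z^\eta$ are proportional to $a_k = z_k \sP_k(x,y) + \frac{\eta}{p} \sV(x,y)$, unless all the $a_k$ vanish. Either way, convexity gives
\[
\sum_k a_k L(h_z^\eta,x,y) \le \sum_k a_k L(h_k,x,y).
\]
Summing over $(x,y)$ and dropping the $\sV$ term on the left, we get, for every $z \in \Delta$,
\begin{equation}
\label{eq:average}
\sum_k z_k F_k(z) \le \e_* + \eta M = \e_* + \tfrac{\delta}{2}.
\end{equation}

\emph{Coloring.} By \eqref{eq:average}, each $z \in \Delta_N$ has an index $k$ with $z_k > 0$ and $F_k(z) \le \e_* + \frac{\delta}{2}$. Color $z$ with such a $k$, and take $z^1,\dots,z^p$ from Lemma~\ref{lemma:sperner}. If $N$ is large enough, uniform continuity gives
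\[
F_k(z^1) \le F_k(z^k) + \tfrac{\delta}{2} \le \e_* + \delta \qquad \text{for all } k.
\]
Thus, for $z = z^1$, every mixture target satisfies $\cL(\sD_T,h_z^\eta) = \sum_k \lambda_k F_k(z) \le \e_* + \delta$.

\emph{Bounding $\e_*$.} In model (P), $\e_* \le \e$ by assumption. In model (R), fix $\alpha > 1$ and $k$. We may assume $\e_T < \infty$, so that $\sP_k$ has density $r = \sQ(y|x)/\sD_k(y|x)$ with respect to $\sD_k$. Write $\ell = L(h_k,x,y) \in [0,M]$. By H\"older's inequality,
\begin{equation}
\label{eq:holder}
\cL(\sP_k,h_k) = \E_{\sD_k}[r \ell]
\le \E_{\sD_k}[r^\alpha]^{\frac1\alpha} \E_{\sD_k}\big[\ell^{\frac{\alpha}{\alpha-1}}\big]^{\frac{\alpha-1}{\alpha}}
\le \E_{\sD_k}[r^\alpha]^{\frac1\alpha}\, \e^{\frac{\alpha-1}{\alpha}} M^{\frac1\alpha}.
\end{equation}
Since $\E_{\sD_k}[r^\alpha]$ is the bracket in the definition of $\e_T$, we have $\e_* \le \e_T$.
\end{proof}

The extension to other targets in the appendix of \citet{HMZ18} follows as well. For any distribution $\sD$ and any mixture target $\sD_T$, the computation \eqref{eq:holder} with $r = \sD/\sD_T$ and $\ell = L(h_z^\eta,x,y)$ gives
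\[
\cL(\sD,h_z^\eta) \le \big[(\e_* + \delta)\, \sfd_\alpha(\sD \parallel \sD_T)\big]^{\frac{\alpha-1}{\alpha}} M^{\frac1\alpha}.
\]

\subsection{Comparison with the fixed-point proof}

The original proof also establishes \eqref{eq:average}. To make use of it, that proof introduces a second parameter $\eta'$ and applies Brouwer's theorem to the map
\[
[\Phi(z)]_k = \frac{z_k F_k(z) + \eta'/p}{\sum_j z_j F_j(z) + \eta'}.
\]
It shows that the fixed point is interior, and deduces the equalization lemma $F_k(z) \le \sum_j z_j F_j(z) + \eta'$.

Brouwer's theorem is itself commonly derived from Sperner's lemma by a coloring and a passage to the limit. Our coloring step is no longer than that derivation, and it ends at the adaptation guarantee. So the fixed-point theorem, the map $\Phi$, the parameter $\eta'$ and the equalization lemma all disappear, and the only prerequisite left for the existence of $z$ is a finite count.

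The original argument also treats the two models separately. It reaches (R) through a bound for arbitrary targets and three applications of H\"older's inequality. Here one calculation covers both models, and H\"older's inequality is used once.

\section{Algorithms}

Our proof locates $z$ by searching a grid whose size is exponential in $p$. Could a minimax or convex-programming argument give an even simpler proof, together with a fast algorithm? The next result indicates that it could not. It is not used in the proof of Theorem~\ref{th:main}.

For an $m \times m$ matrix $A$, call a probability vector $u$ a \emph{$\gamma$-equilibrium} of the symmetric game $(A,A^\top)$ if $\max_k (Au)_k \le u^\top A u + \gamma$.

\begin{proposition}
\label{prop:nash}
Let $m \ge 2$ and $A \in [1,2]^{m \times m}$. There is an MSA problem in model (R) with the absolute loss, a single label, $p = |\cX| = M = m+1$ and $\e = \frac{1}{2m}$ that has the following property. For any $\gamma \in (0,1)$, any $h_z^\eta$ with loss at most $(1+\gamma)\e$ on all sources yields an $8\gamma$-equilibrium of $(A,A^\top)$. Both constructions take polynomial time.
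\end{proposition}

The proof is in Appendix~\ref{app:nash}. It adapts the encoding of games as Leontief economies due to \citet{CSVY06}. Letting $\gamma \to 0$ shows that Corollary~\ref{cor:same} already implies the existence of symmetric equilibria in symmetric two-player games.

Moreover, finding an equilibrium of a two-player game to inverse-polynomial accuracy is PPAD-hard \citep{CDT09}, and the standard symmetrization carries this over to symmetric equilibria. Finding a pair $(z,\eta)$ as in Corollary~\ref{cor:same} is therefore PPAD-hard for inverse-polynomial $\delta$. Unless PPAD admits polynomial-time algorithms, no proof can obtain such a pair in general from an efficiently solvable convex program.

\section{Conclusion}

The guarantee for distribution-weighted combinations follows from one convexity inequality and one coloring, with H\"older's inequality supplying the constant in the regression model. The argument needs no fixed-point theorem and adds no assumption to the original statement.

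\appendix

\section{Sperner's lemma}
\label{app:sperner}

This is the classical door-counting argument, carried out on the cells of \citet{Kuhn68}. It assumes no facts about triangulations.

\begin{proof}[Proof of Lemma~\ref{lemma:sperner}]
View a point of $\Delta_N$ as $N$ tokens placed in $p$ boxes around a circle. \emph{Move $k$} passes a token from box $k$ to the next box, and is legal if box $k$ is not empty. A \emph{cell} is the set of $p$ points visited by a closed legal tour that makes each move once. During such a tour each box gains one token and loses one, so the points of a cell differ by at most $1/N$ in each coordinate. We show by induction on $p$ that an odd number of cells carry all $p$ colors. For $p = 1$ there is one point and one cell.

Let $p \ge 2$. A \emph{door} is a set of $p-1$ points of a cell that are colored $1,\dots,p-1$. A cell has one door if it carries all $p$ colors, and zero or two otherwise. It thus suffices to show that the number of pairs (door, cell containing it) is odd.

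Take a door in a cell, and let $i$ and $j$ be the moves that enter and leave the omitted point. The only linear relation among the displacements of the $p$ moves is that they sum to zero. Hence two distinct points of a cell determine the set of moves leading from one to the other. The only other cell that could contain the door is therefore obtained by making move $j$ before move $i$.

This exchange is illegal exactly when box $j$ is empty just before move $i$. In that case move $i$ is the one that fills box $j$, and no move other than $i$ and $j$ touches that box, so it is empty throughout the door. Since the colors $1,\dots,p-1$ occur on the door, this forces $j = p$. Conversely, suppose box $p$ is empty throughout the door. It is then occupied only at the omitted point, so $(i,j) = (p-1,p)$ and the exchange is illegal.

Thus doors in the face $z_p = 0$ lie in one cell, and all other doors lie in two. Merging moves $p-1$ and $p$ into a single move from box $p-1$ to box $1$ identifies the doors in that face with the fully colored cells for $p-1$ boxes. By induction, their number is odd.
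\end{proof}

\section{Lower bound for a varying target conditional}
\label{app:lower}

We show that, in model (R), one pair $(z,\eta)$ cannot serve all target conditionals.

\begin{lemma}
There is an MSA problem in model (R) such that, for every $z \in \Delta$ and $\eta > 0$, some target $\sD_T \in \{\sD_1,\dots,\sD_p\}$ has $\cL(\sD_T,h_z^\eta) > \e_T + \frac{1}{40}$. Here $\e_T$ is computed with $\alpha = 2$ and the conditional of $\sD_T$.
\end{lemma}

\begin{proof}
Let $p = 10$, $\cX = [10]$, $\cY = \{0,1\}$, $L(t,y) = y|t|$ and $h_k(x) = 1_{x \ne k}$. For $x = k$, set $\sD_k^1(x) = \frac12$ and $\sD_k(1|x) = \frac12$. For $x \ne k$, set $\sD_k^1(x) = \frac1{18}$ and $\sD_k(1|x) = \frac1{400}$. The assumptions hold with $M = 1$ and $\e = \frac1{800}$.

Given $(z,\eta)$, choose $k$ with $z_k \le \frac1{10}$ and let $\sD_T = \sD_k$. Since $\frac{z_k}{2} \le \frac{1-z_k}{18}$, the weight of $h_k$ at $x = k$ is at most $\frac12$. Thus $h_z^\eta(k) \ge \frac12$, and $\cL(\sD_T,h_z^\eta) \ge \frac12 \sD_k(k,1) = \frac18$.

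For $j \ne k$, the divergence $\sfd_2(\sD_k(\cdot|x) \parallel \sD_j(\cdot|x))$ is at most $101$ at $x = k$, at most $2$ at $x = j$, and equal to $1$ elsewhere. Its mean under $\sD_j^1$ is at most $\frac{101}{18} + 1 + \frac{8}{18} < 8$. For $j = k$, the mean is $1$. Hence $\e_T < \sqrt{8/800} = \frac18 - \frac1{40}$.
\end{proof}

\section{Reduction from symmetric games}
\label{app:nash}

\begin{proof}[Proof of Proposition~\ref{prop:nash}]
Index both the sources and the inputs by $\{0,\dots,m\}$, and let $\cY = \{0\}$. For $k \in [m]$, let $\sD_k^1(i) = \e A_{ki}$ for $i \in [m]$, with the remaining mass at $0$. Let $h_k$ equal $1/A_{kk}$ at $k$ and vanish elsewhere. Let $\sD_0^1$ be the point mass at $0$, and let $h_0(i) = p\, 1_{i \ne 0}$. Each $h_k$ has loss at most $\e$ on its own source, and all losses are at most $p$.

Let $h_z^\eta$ be as in the statement, and put $v_i = h_z^\eta(i)$ for $i \in [m]$. The loss on source $k \in [m]$ is $\e (Av)_k$, so the vector $g = (1+\gamma)\mathbf{1} - Av$ lies in $[0,2]^m$. With $s_i = \sum_{k=1}^m z_k A_{ki} \ge z_i$, the definition of $h_z^\eta$ gives
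\[
v_i \ge \frac{\e z_i + \eta/p}{\e s_i + \eta/p}, \qquad \text{and hence} \qquad v_i s_i \ge z_i .
\]
If $z_0 = 1$, then all $v_i \ge 1$ and $(Av)_k \ge 2$, contradicting $g \ge 0$. We may thus define the probability vector $\zeta = (z_1,\dots,z_m)/(1-z_0)$. The numbers $b_i = v_i (A^\top \zeta)_i - \zeta_i$ are non-negative, and
\[
\sum_i b_i + \zeta^\top g = (\zeta^\top A v - 1) + (1 + \gamma - \zeta^\top A v) = \gamma .
\]
Since $(A^\top \zeta)_i \in [1,2]$, we have $\zeta_i/2 \le v_i \le \zeta_i + b_i$. Therefore $\sigma = \sum_i v_i \ge \frac12$ and $v^\top g \le \zeta^\top g + 2\sum_i b_i \le 2\gamma$. The probability vector $u = v/\sigma$ then satisfies
\[
\max_k (Au)_k - u^\top A u \le \frac{1+\gamma}{\sigma} - \frac{v^\top A v}{\sigma^2} = \frac{v^\top g}{\sigma^2} \le 8\gamma . \qedhere
\]
\end{proof}

\end{document}
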